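# Cooperative Multi-player Bandit Optimization When the Actions Determine the Communication Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of players wants to maximize its average reward. Each reward depends on the actions of all players, and only its owner observes it. The players communicate over a Markov random graph that also depends on their actions, so every good action profile may disconnect them. The rewards change over time according to an arbitrary sequence fixed in advance. Either the action sets are finite, or they are convex and the average reward is concave and Lipschitz.

We prove that a team with shared randomness achieves expected regret $\tilde O(\sqrt T)$ whenever the links that can occur, at any profiles, form a strongly connected graph. This condition is also necessary if each link depends on the actions only through its two endpoints. Communicating on a fixed schedule can force regret of order $T^{2/3}$.

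The same method shows that on a complete graph the minimax regret with $B$ communication rounds is $\tilde\Theta(\sqrt T+T/B)$. It also determines the minimax regret of every i.i.d. graph process that is independent of the actions and visible to the players. Tightness is up to logarithms and factors that depend on the team size and the action sets. The algorithm for concave rewards is not computationally efficient.

## 1 Introduction

In many teams, the decisions that earn reward also decide who can talk to whom. Robots that spread out to cover an area leave each other's range. Transmitters that lower their power lose their links.

Bistritz and Bambos [1] showed that players who relay reward values over an ergodic Markov graph can converge to the maximum of a fixed concave sum of rewards. Their graph evolves independently of the actions, and their guarantee is asymptotic. We ask how fast a team can learn when the rewards vary with time and communicating requires playing badly.

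The natural plan is to meet every $L$ turns, at profiles where the links work, and exchange the stored observations. The meetings cost $T/L$. Acting on information that is $L$ turns old costs $\sqrt{LT}$. The best balance is $T^{2/3}$, and Theorem 4 shows that on some networks no fixed schedule does better.

Our main result is that $\tilde O(\sqrt T)$ is nevertheless achievable, with about $\sqrt T$ meetings. The meeting times do not depend on the data. They are simply shifted by a random offset.

The idea comes from the treatment of informational bias in [1], where a player divides each reward by the probability of hearing from its owner. We apply this correction to the *age* of an observation. With a random offset, an observation of age $s$ has been delivered with probability about $s/L$. Weighting it by $L/s$ removes the delay in expectation, and the weights sum to only $L\log L$. The team can therefore bet on recent trends as if it were fully informed. The expected winnings pay for the slowness of a learner that is updated only about $\sqrt T$ times.

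### 1.1 Previous Work

**Coupled rewards.** Tang, Ren and Li [2] give rates for fixed smooth costs and bounded delays. In the noisy convex case they need about $\varepsilon^{-3}$ to $\varepsilon^{-4}$ turns to reach accuracy $\varepsilon$. For time-varying concave rewards with delays, the one-point gradient method of [3] has regret $\tilde O(T^{3/4})$ at best. A single player with immediate feedback can achieve $\tilde O(\sqrt T)$ [4, 5]. Near-optimal bounds are known for adversarial bandits on gossip networks in which each agent pulls its own arm [6]. In none of these works do the links depend on the actions.

**Delays and batches.** A fixed delay $s$ forces regret $\sqrt{sT}$ [7], and the standard bounds for random delays are also multiplicative [8]. With $B$ predetermined batches or communication rounds, the regret is at least of order $T/\sqrt B$ [9, 10]. For general batch schedules, [9] proves the lower bound $T/B$. We are not aware of an earlier algorithm that matches it.

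**Lazy updates and costly observations.** Lazy full-information algorithms change their decision only about $\sqrt T$ times [11], which has been used to save communication [12]. They watch the data to decide when to update, and a disconnected player cannot do this. Paying for each observation [13], or for each switch in a bandit problem [14], leads to regret $T^{2/3}$.

**Tools.** We take interleaved learners and block-constant lower bounds from [7], and the log-barrier from [15]. The information-theoretic minimax method is from [16, 17], and we use the exploration theorem of [4].

## 2 Problem Formulation

There are $N\ge2$ players and $T\ge4$ turns. Player $n$ has action set $\mathcal A_n$, and $\mathcal A=\prod_n\mathcal A_n$. The reward functions $u_{n,t}:\mathcal A\to[0,1]$ are unknown and are fixed before play. The welfare is $w_t=\frac1N\sum_n u_{n,t}$. We treat two settings, each with a complexity parameter $\Gamma$.

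- **Finite.** Each $\mathcal A_n$ is finite and has at least two elements, and the rewards are arbitrary. Let $K=|\mathcal A|$ and $\Gamma=4K\log T$.
- **Concave.** $\mathcal A\subset\mathbb R^d$ is a convex body of diameter at most one, and each $w_t$ is concave and 1-Lipschitz. Let $\Gamma=C_0d^{22}\log^7(dT)$ for a large universal constant $C_0$.

At turn $t$ the players choose a profile $x(t)$, and player $n$ observes $u_{n,t}(x(t))$. Messages then travel one hop along a directed graph $G(t)$. Unless stated otherwise, a player observes only its own rewards and the messages it receives. Players may store and forward messages without limit, and they share random coins (see Section 5.1). The regret is

$$R(T)=\max_{x\in\mathcal A}\sum_{t=1}^T w_t(x)-\mathbb E\sum_{t=1}^T w_t(x(t)).$$

For a given network, $R^*(T)$ is the infimum over algorithms of the supremum of $R(T)$ over reward sequences. Throughout, $C$ denotes a universal constant, and $c>0$ depends only on $N$ and the action sets.

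**Definition 1.** A *network* is a process $G(t)=\mathcal G(\omega(t),x(t))$. Here $\omega(t)$ is a finite ergodic Markov chain independent of the players' coins. For every state $\omega$ and link $e$, the set $\{x:e\in\mathcal G(\omega,x)\}$ is relatively open in $\mathcal A$. The *union graph* consists of the links that occur for some $\omega$ and $x$. The network is *local* if each link $(m,n)$ depends on $x$ only through $x_m$ and $x_n$.

Ergodic Markov graphs that ignore the actions, as in [1], are a special case. Another example is a proximity graph with Markov link failures.

**Definition 2.** A distribution $\nu$ on $\mathcal A$ is *$(M,\rho)$-connecting*, for an integer $M\ge1$ and $\rho>0$, if every link $e$ of some strongly connected graph on the players satisfies

$$\mathbb P\big(e\in\mathcal G(\omega(t+j),X)\mid\omega(t)\big)\ge\rho\qquad\text{for all }j\ge M,$$

where $X\sim\nu$ is drawn independently.

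If the union graph is strongly connected, the uniform distribution is connecting for some $M$ and $\rho$. Indeed, nonempty relatively open sets have positive measure, and the $j$-step transition probabilities of $\omega$ are bounded below for large $j$.

## 3 Main Results

Each theorem holds in both settings.

**Theorem 1 (Action-Dependent Graphs).** *Let $\nu$ be $(M,\rho)$-connecting, and let*

$$H=(M+5)\left\lceil \frac{8(N+2\log(NT))}{\rho}\right\rceil. \tag{1}$$

*For every power of two $L\in[4H,T]$, there is an algorithm that communicates only during at most $2T/L+1$ meetings of $H$ turns each, and has*

$$R(T)\le C\left(\Gamma L\log T+\frac{HT}{L}\right). \tag{2}$$

*Consequently, $R^*(T)\le C\sqrt{\Gamma HT\log T}$.*

*In particular, every network with a strongly connected union graph has $R^*(T)=\tilde\Theta(\sqrt T)$. Every local network whose union graph is not strongly connected has $R^*(T)\ge cT$.*

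The upper bound is $O(\sqrt{KHT}\log T)$ in the finite setting and $O(d^{11}\sqrt{HT}\log^4(dT))$ in the concave setting.

**Theorem 2 (Communication Rounds).** *Suppose that the graph is always complete, but messages may be sent in at most $B\ge1$ turns. Then*

$$c\left(\sqrt T+\frac TB\right)\le R^*(T)\le C\,\Gamma\log T\left(\sqrt T+\frac TB\right).$$

*The upper bound uses random communication turns that are independent of the data. The lower bound allows the turns to depend on the data.*

Our algorithm chooses its actions from delivered observations only. The upper bound therefore also holds for a single learner whose bandit feedback arrives in $B$ randomly timed batches.

The third result concerns graphs that are independent of the actions. Let $F_m(s)$ be the stationary probability that a message flooded from player $m$ over $s$ consecutive graphs reaches everyone. Let $F=\min_mF_m$, so that $F(0)=0$. Define

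$$\mathcal R(T)=\max_{\substack{1\le s\le T\\ F(s-1)\le1/2}}\ \min\left\{\sqrt{sT},\ \frac{s}{F(s-1)}\right\},\qquad H_0=\inf\{s:1-F(s)\le(NT)^{-2}\}.$$

**Theorem 3 (Dependence on the Graph Process).** *Suppose that $G(t)$ is stationary and independent of the actions, that its law is known, and that all players observe $G(t)$ after turn $t$. Then*

$$c\,\mathcal R(T)\le R^*(T)\le C\,\Gamma\log T\,\big(\mathcal R(T)+H_0\big).$$

*If the graphs are also i.i.d., then $R^*(T)\le C\,\Gamma\log^2(NT)\,\mathcal R(T)$.*

The constants do not depend on the graph process. Hence unusually fast deliveries affect the regret, and the typical delay does not determine it.

For example, take a path on a fixed number $N$ of players whose undirected edges are present independently with probability $\rho\ge1/T$. Then $F(s)=\mathbb P(\mathrm{Bin}(s,\rho)\ge N-1)$, and

$$R^*(T)=\tilde\Theta\left(\sqrt T+T^{\frac{N-2}{2N-3}}\rho^{-\frac{N-1}{2N-3}}\right).$$

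For two players this is $\sqrt T+1/\rho$, whereas a fixed delay of $1/\rho$ costs $\sqrt{T/\rho}$.

The last result shows that the dependence on $\rho$ in Theorem 1 is tight. It also shows that the meeting times must be hidden from the adversary.

**Theorem 4 (Limits of Theorem 1).** *For every $\rho\in(0,1]$ there is a local two-player network, with action sets that do not depend on $\rho$, for which the uniform distribution is $(1,\rho/4)$-connecting and the following hold.*

1. *$R^*(T)\ge c\min\{T,\sqrt{T/\rho}\}$.*
2. *Let $\rho=1$ and let $T$ be large. If an algorithm enables the link into player 1 on a deterministic set of turns, its worst-case regret is at least $cT^{2/3}$.*
3. *Let $\rho=1$ and let $T$ be large. If the rewards may depend on past actions, every algorithm has worst-case expected regret at least $cT^{2/3}$.*

## 4 The Algorithm

The players record some of their rewards as bits. We first state what the algorithm needs from the network.

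**Definition 3.** For an integer $h\ge1$, an *$(L,h)$-feed* is a family of events $E_m(t,s)$, for $1\le s<t\le T$, with the following properties.

1. At the start of turn $t$, every player knows whether $E_m(t,s)$ occurred. If it did, every player holds the bits that player $m$ recorded up to turn $t-s$.
2. The family is independent of the coins used in Algorithm 1. The probabilities of the events are known, and $\mathbb P(E_m(t,s))\ge s/(2L)$ for $h\le s\le L$.
3. At the start of turn $t$, every player holds all the bits recorded up to turn $t-L$.

Let $L\in[4,T]$ be a power of two, and let $\eta=1/(8+8\log T)$. Divide time into blocks of $L$ turns, and play arbitrarily in a final incomplete block.

A *duel* is a triple $(a,b,\lambda)$ with $a,b\in\mathcal A$ and $\lambda\in\{\frac14,\frac18,\dots,\frac1L\}$. Duels are chosen by the learner of Lemma 3. One copy of it handles the odd blocks and another handles the even blocks.

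**Algorithm 1 (one block).** All coins are shared, except those that round rewards to bits.

1. Obtain a duel $(a,b,\lambda)$ from the learner. Split the block into $k=\lambda L$ segments of length $\ell=1/\lambda$, and let $t_i$ be the first turn of segment $i$. Draw a player $m$ uniformly.
2. In each segment, independently draw a uniform ordered triple of distinct turns. The first two are *measurement turns* and the third is the *betting turn*. Play $a$ in all other turns.
3. Play $a$ in the first measurement turn and $b$ in the second. In each, every player records a random bit whose mean is its reward. Let $Z_i^n\in\{-1,0,1\}$ be player $n$'s bit for $b$ minus its bit for $a$ in segment $i$.
4. In the betting turn of segment $i$, play $b$ with probability $(1+\xi_i)/2$ and play $a$ otherwise. Here $r_0=\lceil h/\ell\rceil$ and
$$\xi_i=\frac{4\eta}{k}\sum_{r=r_0}^{i-2}\frac{\mathbb 1\{E_m(t_i,r\ell)\}}{\mathbb P(E_m(t_i,r\ell))}\,Z^m_{i-1-r}. \tag{3}$$
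5. Before this copy of the learner is used again, give it the feedback $Y=\frac1{kN}\sum_{i,n}Z_i^n$.

Segment $i-1-r$ ends before turn $t_i-r\ell$, so every player can compute (3) by property 1. By property 2, $|\xi_i|\le8\eta\sum_{r\le k}1/r\le1$. A whole block passes between two uses of the same learner, so step 5 is possible by property 3.

## 5 Lemma 1 - Meetings on a Markov Communication Graph

Draw $U$ uniformly from $\{0,\dots,L/2-1\}$. A meeting starts at every turn congruent to $U$ modulo $L/2$ and lasts $H$ turns. During a meeting, the players forward all the bits they hold. In each of its turns that is not a measurement turn, they play a fresh draw from $\nu$ in place of the profile prescribed by Algorithm 1.

A meeting *succeeds* if the data each player holds at its first turn reach everyone by its end. The *ideal run* is the run in which these data are delivered at the end of every meeting, whatever the graphs do.

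**Lemma 1 (Meetings).** *Let $\nu$ be $(M,\rho)$-connecting, let $H$ be given by (1), and let $L\ge4H$. In the ideal run, the events*

$$E_m(t,s)=\{\text{a meeting starts in }[t-s,\,t-H]\}$$

*form an $(L,2H)$-feed. The actual and ideal runs play the same profiles with probability at least $1-1/T$.*

*Proof.* The events depend only on $U$, and property 1 follows from the definition of the ideal run. For $2H\le s\le L$,

$$\mathbb P(E_m(t,s))=\min\left\{1,\frac{s-H+1}{L/2}\right\}\ge\frac sL. \tag{4}$$

This gives property 2, and the case $s=L$ gives property 3.

The ideal run does not depend on $\omega$, and its measurement turns do not depend on the draws from $\nu$. Condition on all the coins except these draws, and fix a complete meeting with first turn $s_0$.

Any five consecutive turns include one that is not a measurement turn. Hence the meeting contains non-measurement turns $s_1<\dots<s_g$ with $g=H/(M+5)$ and $M\le s_i-s_{i-1}\le M+4$.

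Fix two players and a path of fewer than $N$ links between them in the graph of Definition 2. At each $s_i$, try to advance the message by one link. Given everything up to $s_{i-1}$, the attempt succeeds with probability at least $\rho$. The message therefore fails to arrive with probability at most

$$\mathbb P(\mathrm{Bin}(g,\rho)<N)\underset{(a)}{\le}e^{-g\rho/8}\le(NT)^{-2},$$

where (a) is the Chernoff bound, using $N\le g\rho/2$. A union bound over $N^2$ pairs and at most $T$ meetings shows that all complete meetings succeed with probability at least $1-1/T$. On this event the two runs agree, by induction on $t$. □

### 5.1 The Meeting Length H

The proof works for any $H$ at least as large as (1). For a fixed network, (1) is $O(\log T)$. A team that knows nothing about the network can take $\nu$ uniform and $H=\lceil\log^2T\rceil$. It then has regret $\tilde O(\sqrt T)$ on every network with a strongly connected union graph, once $T$ exceeds a threshold that depends on the network.

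The uniform distribution can be sampled with private coins. So the shared coins need not be given in advance: player 1 can distribute them in an opening meeting, at an additional cost of $O(H)$.

## 6 Lemma 2 - Age Bias and the Betting Gain

**Lemma 2 (Betting Gain).** *Run Algorithm 1 with an $(L,h)$-feed. Let $v$ be the average of $w_t$ over a block. Conditionally on the duel $(a,b,\lambda)$, we have $\mathbb EY=v(b)-v(a)$, and the expected total welfare of the profiles prescribed in the block is at least*

$$L\,\mathbb E\left[v(a)+\tfrac32\lambda Y+\eta\lambda Y^2\right]-h. \tag{5}$$

*Proof.* Let $D_i\in[-1,1]$ be the average of $w_t(b)-w_t(a)$ over segment $i$, and let $D=\frac1k\sum_iD_i=v(b)-v(a)$. Each of the three special turns is uniform in its segment. Hence the variables $\frac1N\sum_nZ_i^n$ have means $D_i$. They are independent and lie in $[-1,1]$, so

$$\mathbb EY=D,\qquad \mathbb EY^2\le D^2+\frac1k. \tag{6}$$

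The variable $\xi_i$ is independent of the position of the betting turn in segment $i$. The expected welfare of the block is therefore

$$Lv(a)+\sum_iD_i+\sum_i\frac{1+\mathbb E\xi_i}{2}D_i=Lv(a)+\frac32kD+\frac12\sum_iD_i\,\mathbb E\xi_i. \tag{7}$$

The feed events affect only the bets, and rewards from betting turns are never recorded. Thus the feed events are independent of the duel, of $m$ and of all the bits. Each weight in (3) has mean one, and averaging over $m$ gives

$$\mathbb E\xi_i=\frac{4\eta}k\sum_{i'<i-r_0}D_{i'}.$$

It follows that

$$\frac12\sum_iD_i\,\mathbb E\xi_i=\frac\eta k\Big((kD)^2-\sum_{|i-i'|\le r_0}D_iD_{i'}\Big)\underset{(a)}{\ge}\eta kD^2-\eta(2r_0+1)\underset{(b)}{\ge}\eta k\,\mathbb EY^2-\eta(2r_0+2),$$

where (a) holds because the sum has at most $(2r_0+1)k$ terms, and (b) uses (6). Finally, $\eta(2r_0+2)\le4\eta h\le h$. Substituting into (7), with $k=\lambda L$, gives (5). □

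## 7 Lemma 3 - Learning from Duels

Lemma 2 leads to the following game for a single learner, with $J\le T$ rounds. Let $\mathcal Y=\frac1{NL}\mathbb Z\cap[-1,1]$. For each round $j$, the environment fixes in advance a function $v_j:\mathcal A\to[0,1]$. In the concave setting, $v_j$ is concave and 1-Lipschitz. For each round and each duel $(a,b,\lambda)$, it also fixes a law on $\mathcal Y$ with mean $v_j(b)-v_j(a)$.

In round $j$ the learner chooses a duel $(a_j,b_j,\lambda_j)$ and observes a fresh sample $Y_j$ from the corresponding law. Because of the gain $\eta\lambda Y^2$, the main term of its regret does not grow with $J$.

**Lemma 3 (Duels).** *There is a learner such that, for every environment and every $x\in\mathcal A$,*

$$\mathbb E\sum_{j=1}^J\left[v_j(x)-v_j(a_j)-\tfrac32\lambda_jY_j-\eta\lambda_jY_j^2\right]\le\frac\Gamma\eta+\frac{4J}L. \tag{8}$$

*Proof for the finite setting.* Take $\lambda_j=1/4$ and $\gamma=\eta/4$. Let $q_1$ be uniform on $\mathcal A$. Draw $a_j$ and $b_j$ independently from $q_j$, and set $\hat g_j=Y_je_{b_j}/q_j(b_j)$. Let $q_{j+1}$ be the probability vector that maximizes $\gamma\langle\hat g_j,q\rangle-\mathcal D(q,q_j)$, where

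$$\mathcal D(q,q')=\sum_y\left(\frac{q(y)}{q'(y)}-1-\log\frac{q(y)}{q'(y)}\right).$$

For any positive probability vector $u$, the three-point inequality for mirror ascent gives

$$\gamma\langle\hat g_j,u-q_j\rangle\le\mathcal D(u,q_j)-\mathcal D(u,q_{j+1})+\sup_{q>0}\big\{\gamma\langle\hat g_j,q-q_j\rangle-\mathcal D(q,q_j)\big\}.$$

The supremum, over all positive vectors, equals $-\gamma Y_j-\log(1-\gamma Y_j)$. This is at most $\gamma^2Y_j^2$, since $|\gamma Y_j|\le1/2$.

Take $u=(1-1/T)e_x+q_1/T$, for which $\mathcal D(u,q_1)\le K\log T$. Given the past, $\hat g_j(y)$ has mean $v_j(y)-\langle v_j,q_j\rangle$. Summing over $j$ gives

$$\mathbb E\sum_j\big[v_j(x)-\langle v_j,q_j\rangle-\gamma Y_j^2\big]\le\frac{K\log T}\gamma+\frac JT.$$

Given the past, $Y_j$ has mean zero and $v_j(a_j)$ has mean $\langle v_j,q_j\rangle$. Since $\gamma=\eta\lambda_j$, this proves (8).

*Proof for the concave setting.* Let $\beta\ge1$ be the constant in (16) of Section 10. Put $\varepsilon_0=1/(8\beta T)$ and $\kappa=\lceil\log_2T\rceil$. Let $\mathcal X\subset\mathcal A$ be an $\varepsilon_0$-net with $\log|\mathcal X|\le d\log(1+2/\varepsilon_0)$. We restrict the duels and the comparator to $\mathcal X$. Restricting the comparator costs at most $J\varepsilon_0\le J/L$.

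The learner now has finitely many deterministic strategies, and the left side of (8) is bounded. By the minimax theorem, it suffices to find a good strategy against each finitely supported prior on the environment and the comparator $X^*\in\mathcal X$.

Fix such a prior and a round $j$, and condition on the history. Define

$$\alpha(x)=\mathbb P(X^*=x),\qquad\bar v=\mathbb Ev_j,\qquad\bar v_x=\mathbb E[v_j\mid X^*=x].$$

Let $a_0$ maximize $\bar v$ over $\mathcal A$, and set $f=\bar v(a_0)-\bar v$ and $g_x=\bar v_x(a_0)-\bar v_x$. These functions are convex and 1-Lipschitz, and $0\le f\le1$. Let $S(\varepsilon)=\{x:g_x(x)<-\varepsilon\}$. Then

$$\Delta\triangleq\mathbb E[v_j(X^*)-v_j(a_0)]=-\sum_x\alpha(x)g_x(x)\le\int_0^1\alpha(S(\varepsilon))\,d\varepsilon.$$

Split the integral at the points $2^i/T$. The integrand is nonincreasing, so there is an $\varepsilon\in[1/T,1)$ such that, with $p=\alpha(S(\varepsilon))$,

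$$\Delta\le\frac1T+\kappa p\varepsilon. \tag{9}$$

Let $\mu$ be the measure of Theorem 5 for $f$ and $\varepsilon$. The learner draws $b_0\sim\mu$ and sets

$$\theta=\frac{\varepsilon}{\max\{\varepsilon,f(b_0)\}}\in(0,1].$$

It takes $a$ and $b$ to be net points nearest to $a_0$ and $b_0$. It takes $\lambda$ to be the smallest allowed value that is at least $p\theta/4$, so $\lambda\le p\theta/2+1/L$.

We first bound the cost of this duel:

$$\mathbb E\left[v_j(X^*)-v_j(a)-\tfrac32\lambda Y\right]\underset{(a)}{\le}\Delta+\tfrac32\mathbb E[\lambda f(b_0)]+2\varepsilon_0\underset{(b)}{\le}2\kappa p\varepsilon+\frac3L, \tag{10}$$

where (a) uses the Lipschitz property, and (b) uses (9), $\theta f(b_0)\le\varepsilon$ and $L\le T$.

Next we bound $p\varepsilon$. Given $b_0$, let $P$ be the law of $Y$, and let $P_x$ be its law given also $X^*=x$. The means of these two laws differ by at least $|f(b_0)-g_x(b_0)|-4\varepsilon_0$. For $0<\gamma\le1$, the Donsker–Varadhan inequality and the bound $e^z\le1+z+z^2$ for $|z|\le1$ give

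$$\pm\gamma\,\mathbb E_{P_x}Y\le\mathrm{KL}(P_x\|P)\pm\gamma\,\mathbb E_PY+\gamma^2\,\mathbb E_PY^2.$$

Therefore

$$|f(b_0)-g_x(b_0)|-4\varepsilon_0\le\frac{\mathrm{KL}(P_x\|P)}\gamma+\gamma\,\mathbb E_PY^2.$$

Multiply by $\alpha(x)\theta$, sum over $x\in S(\varepsilon)$, and integrate over $b_0$. Write $I_j$ for the mutual information between $X^*$ and $(b_0,Y)$ given the history. We obtain

$$\frac{p\varepsilon}{2\beta}\underset{(a)}{\le}\frac{p\varepsilon}\beta-4p\varepsilon_0\underset{(b)}{\le}\frac{I_j}\gamma+\gamma\,\mathbb E[p\theta Y^2]\underset{(c)}{\le}\frac{I_j}\gamma+4\gamma\,\mathbb E[\lambda Y^2], \tag{11}$$

where (a) uses $\varepsilon\ge1/T$, (b) uses (16) and $\theta\le1$, and (c) uses $p\theta\le4\lambda$.

Choose $\gamma=\eta/(16\kappa\beta)$. By (10) and (11), the conditional mean of the $j$-th term of (8), with comparator $X^*$, is at most

$$\frac{64\kappa^2\beta^2}{\eta}I_j+\frac3L.$$

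The chain rule gives $\sum_j\mathbb EI_j\le\log|\mathcal X|$. For large enough $C_0$ we have $64\kappa^2\beta^2\log|\mathcal X|\le\Gamma$, which proves (8). □

## 8 Proof of the Upper Bounds

Suppose that an $(L,h)$-feed is available. Given its duel, the feedback of a block is independent of the earlier blocks. Its law is determined by the duel and the reward functions in that block. So each copy of the learner plays the game of Section 7.

Sum Lemma 2 over the blocks, apply Lemma 3 to both copies, and allow $L$ for the incomplete block. The prescribed profiles have regret at most

$$\frac{2\Gamma L}\eta+\frac{(4+h)T}L+L\le C\left(\Gamma L\log T+\frac{hT}L\right). \tag{12}$$

*Proof for Theorem 1.* By Lemma 1, (12) applies to the ideal run with $h=2H$. The meetings replace at most $H(2T/L+1)$ prescribed profiles, at a cost of at most one each. Passing to the actual run adds at most $T\cdot\frac1T=1$. This proves (2).

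If $T\le8\Gamma H\log T$, the bound on $R^*(T)$ follows from $R(T)\le T$. Otherwise, let $L_*=\sqrt{HT/(\Gamma\log T)}$ and take a power of two $L\in[2L_*,4L_*)$. This value lies in $[4H,T]$, and (2) gives the bound. □

*Proof for Theorem 2.* Let $L$ be the smallest power of two that is at least $\max\{4,\sqrt T,4T/B\}$. If $L>T$, the bound follows from $R(T)\le T$. Otherwise $B\ge4$.

On a complete graph, a meeting takes one turn and requires no change of action. There are at most $2T/L+1\le B$ meetings. By (4) with $H=1$, they form an $(L,2)$-feed, so (12) applies. □

*Proof for Theorem 3.* Write $\mathcal R=\mathcal R(T)$, and note that $\sqrt T\le\mathcal R\le T$. Let $h=\lfloor\mathcal R^2/T\rfloor$, and let $L$ be the smallest power of two that is at least $\max\{4,\mathcal R,H_0\}$. We may assume $L<T$, since otherwise the bound is trivial.

The players forward their bits in every turn. Let $E_m(t,s)$ be the event that flooding from $m$ over $G(t-s),\dots,G(t-1)$ reaches everyone. Property 1 holds because the graphs are observed.

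For property 2, let $h\le s\le L$. If $F(s)>1/2$, then $F(s)\ge s/(2L)$. Otherwise $s+1$ is admissible in the definition of $\mathcal R$. Since $\sqrt{(s+1)T}>\mathcal R$, we must have $(s+1)/F(s)\le\mathcal R$. Hence $F(s)\ge s/L$.

Property 3 fails with probability at most $NT(NT)^{-2}\le1/T$. Comparing with a run in which the missing bits are supplied costs at most one. Now (12) and $hT/L\le\mathcal R$ give the first upper bound.

For i.i.d. graphs, let $s_1=\inf\{s:F(s)>1/2\}$. Taking $s=\min\{s_1,T\}$ shows that $\mathcal R\ge\min\{s_1,T\}$. If $s_1\ge T$, the second bound is trivial. Otherwise, flooding attempts in disjoint windows of length $s_1$ are independent, so

$$H_0\le s_1\lceil2\log_2(NT)\rceil\le\mathcal R\lceil2\log_2(NT)\rceil.$$

This gives the second bound. □

## 9 Proof of the Lower Bounds

For each player, choose $\phi_n:\mathcal A_n\to[-1,1]$ that attains both $1$ and $-1$, and is affine in the concave setting. Fix a player $m$. Give all other players zero reward, and set

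$$u_{m,t}(x)=c_1\Big(1+\min_n\sigma_t\phi_n(x_n)\Big),\qquad\sigma_t\in\{-1,0,1\}.$$

For small enough $c_1>0$, these rewards satisfy the assumptions of Section 2.

Let $sk\le T$. On each of $k$ consecutive intervals of $s$ turns, let $\sigma_t$ equal one independent uniform sign. Afterwards let $\sigma_t=0$. Khintchine's inequality gives $\mathbb E|\sum_t\sigma_t|\ge s\sqrt{k/2}$. Compare with two profiles, one at which every $\phi_n$ equals $1$ and one at which every $\phi_n$ equals $-1$. The regret of any algorithm, averaged over the signs, is at least

$$\frac{c_1}N\Big(s\sqrt{k/2}-V\Big),\qquad V\triangleq\mathbb E\sum_t\min_n\sigma_t\phi_n(x_n(t)). \tag{13}$$

*Proof for Theorem 1.* Take $s=1$ and $k=T$. Then $x(t)$ is independent of $\sigma_t$, so $V\le0$. Hence $R^*(T)\ge c\sqrt T$ on every network.

If the union graph is not strongly connected, some nonempty proper set of players has no incoming link. Choose $m$ outside this set, and take $s=T$ and $k=1$. In a local network, the observations of the set depend only on its own actions and messages and on $\omega$. Its actions are therefore independent of the sign. Thus $V\le0$ and $R^*(T)\ge cT$. □

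*Proof for Theorem 2.* Fix $n\ne m$. Let $x_n'(t)$ be the action that player $n$ would take had it received no message since the current interval began. This action is independent of the current sign. It equals $x_n(t)$ throughout every interval in which nothing is delivered to $n$. Hence

$$\mathbb E\sum_t\sigma_t\phi_n(x_n(t))\le2s\,\mathbb E[\text{number of turns with a delivery to }n]. \tag{14}$$

In particular, $V\le2sB$.

If $32B^2\le T$, take $k=32B^2$ and $s=\lfloor T/k\rfloor$. The bracket in (13) is then at least $2sB\ge T/(32B)$. If $32B^2>T$, then $T/B\le\sqrt{32T}$. In both cases, combining with the bound $c\sqrt T$ proves the claim. □

*Proof for Theorem 3.* Fix $s\le T$ with $q=F(s-1)\le1/2$, and choose $m$ with $F_m(s-1)=q$.

Condition on the graphs, and consider a turn $t\le sk$. Suppose that some player $n$ is not reached by flooding from $m$ over the earlier turns of the current interval. Then $x_n(t)$ is independent of $\sigma_t$, so this turn contributes at most zero to $V$. The complementary event has probability at most $q$. Thus $V\le skq$.

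Take $k=\min\{\lfloor T/s\rfloor,\lfloor1/(4q^2)\rfloor\}\ge1$. Then $kq\le\sqrt k/2$, so the bracket in (13) is at least

$$\frac{s\sqrt k}5\ge\frac1{15}\min\left\{\sqrt{sT},\frac sq\right\}.$$

Maximizing over $s$ gives $R^*(T)\ge c\,\mathcal R(T)$. □

*Proof of Theorem 4.* Player 1 chooses $z\in[-1,3]$, or $z\in\{-1,1,3\}$ in the finite setting. The action of player 2 has no effect. The link $1\to2$ is always present. The link $2\to1$ is present exactly when $z>2$ and an independent coin of bias $\rho$ succeeds. The uniform distribution is then $(1,\rho/4)$-connecting.

Player 1 has zero reward. Up to a fixed affine rescaling of actions and rewards, player 2 has the concave reward

$$\sigma_tz-2(z-1)_+\le\sigma_t\phi(z)-\mathbb 1\{z>2\},\qquad\phi(z)\triangleq\min\{z,1\}.$$

Let $Q$ be the number of turns with $z(t)>2$, and let $S=\sum_t\sigma_t$. Comparing with $z=\pm1$, the mean regret is at least a constant times

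$$\mathbb E|S|+\mathbb EQ-\mathbb E\sum_t\sigma_t\phi(z(t)). \tag{15}$$

For part 1, the case $\rho>1/2$ follows from the bound $c\sqrt T$. Otherwise, use the signs above with $s=\min\{T,\lfloor1/(2\rho)\rfloor\}$ and $k=\lfloor T/s\rfloor$. The expected number of turns in which the link $2\to1$ is present is $\rho\,\mathbb EQ$. By the argument for (14), the last expectation in (15) is at most $2s\rho\,\mathbb EQ\le\mathbb EQ$. So (15) is at least $s\sqrt{k/2}$, which proves part 1.

For part 3, let $A=\lfloor T^{2/3}/4\rfloor$. End the current interval after a turn with $z(t)>2$, after $A$ turns, or at the horizon, whichever comes first. Draw a fresh sign for each interval. If the running sum of the $\sigma_t$ has absolute value at least $A$ at the end of an interval, set all later $\sigma_t$ to zero.

Player 1 receives nothing until it has chosen its last action in an interval. Hence, given the past, its actions in interval $i$ and the length $\tau_i$ are independent of that interval's sign. The last expectation in (15) is therefore zero. The running sum at the ends of intervals is a martingale bounded by $2A$, so

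$$\mathbb E\sum_i\tau_i^2=\mathbb ES^2\le4A^2.$$

On the event $\{|S|<A,\ Q\le T^{2/3}\}$, the intervals cover all $T$ turns. Their number is at most $Q+T/A+1\le2T^{2/3}$ for large $T$. By Cauchy–Schwarz, $\sum_i\tau_i^2\ge T^{4/3}/2$ on this event. Markov's inequality shows that the event has probability at most $1/2$. Hence (15) is at least $A/2$, which proves part 3.

If the turns with $z(t)>2$ are deterministic, the same reward sequence can be generated before play. This proves part 2. □

## 10 Exploration of Convex Functions - Bubeck–Eldan Theorem

The concave case of Lemma 3 relies on the following result.

**Theorem 5 (Bubeck and Eldan [4, Theorem 1]).** *There is a universal constant $c_*>0$ with the following property. Let $\mathcal A\subset\mathbb R^d$ be a convex body of diameter at most one, let $f:\mathcal A\to[0,\infty)$ be convex and 1-Lipschitz, and let $\varepsilon\in(0,1]$. Then there is a probability measure $\mu$ on $\mathcal A$ such that every convex 1-Lipschitz $g$ with $\min g<-\varepsilon$ satisfies*

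$$\mu\left\{y:|f(y)-g(y)|>\frac{c_*\max\{\varepsilon,f(y)\}}{d^{7.5}\log(1+d/\varepsilon)}\right\}>\frac{c_*}{d^3\log(1+d/\varepsilon)}.$$

For $\varepsilon\ge1/T$, it follows that every such $g$ satisfies

$$\int\frac{|f(y)-g(y)|}{\max\{\varepsilon,f(y)\}}\,d\mu(y)\ge\frac1\beta,\qquad\beta\triangleq\max\left\{1,\ c_*^{-2}d^{10.5}\log^2(1+dT)\right\}. \tag{16}$$
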